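# ISHIKAWA ITERATIONS WITH OSCILLATING RESOLVENT PARAMETERS: WORST-CASE RATES IN EUCLIDEAN SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cianciaruso, Marino and Muglia approximate a common solution of an equilibrium problem and a fixed point problem by an Ishikawa-type scheme whose resolvent parameters satisfy $r_{n+1}-r_n\to0$. We study the worst-case residual of the $n$-th iterate in $\mathbb R^d$, for normalized data, when $r_n$ moves arbitrarily in an interval $[a,b]$ with $0<a<b$. The viscosity weights are $O(1/n)$ and the relaxation parameters stay away from $0$ and $1$. We prove that the residual decays like a power of $n$, with no error bound or smoothness assumption. For affine problems and $d\ge2$, the best exponent is exactly $2^{1-d}$. For general problems it is at least $2^{-300d}$, and a nonlinear example shows that it is $O(d^{3/2}2^{-3d/2})$, exponentially smaller than in the affine case.

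**Key Words and Phrases:** equilibrium problem, nonexpansive mappings, Ishikawa iterations, rate of asymptotic regularity, lower bounds.

**2020 Mathematics Subject Classification:** 47H09, 47J25, 47J26.

## 1. Introduction

Let $T$ be a nonexpansive self-mapping of a real Hilbert space $H$, with fixed point set $Fix(T)$. For a monotone bifunction $G:H\times H\to\mathbb R$, put
$$EP(G)=\{x\in H: G(x,y)\ge0\ \ \forall y\in H\}.$$
Let $f$ be a contraction with constant $\alpha$. Let $A$ be a bounded self-adjoint operator with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$, and let $\gamma>0$ satisfy $\gamma\alpha<\bar\gamma$.

Viscosity methods for finding a point of $Fix(T)\cap EP(G)$ were studied in 2007 by S. Takahashi and W. Takahashi [15] and by Plubtieng and Punpaeng [13]. In [5], Cianciaruso, Marino and Muglia added a relaxation step:
$$
\begin{cases}
G(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in H,\\
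y_n=\beta_nx_n+(1-\beta_n)Tu_n,\\
x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)y_n .
\end{cases}\tag{1.1}
$$
They obtained strong convergence with no condition on the increments of $\alpha_n$ or $\beta_n$. One condition on increments remains:

(R2) $\ r_{n+1}-r_n\to0$.

It is used to prove that the residuals tend to zero [5, Lemma 3.1]. In fact it makes them do so uniformly over all normalized problems in all Hilbert spaces (Remark 3.7).

For related schemes, strong convergence is known without (R2); see the technique of Maingé [11] and the recent paper of Sulaver [14]. The known rates require more. Leuştean and Pinto [10] obtained residuals $O(n^{-1/2})$ for an anchored iteration of two fixed mappings. Cheval [4] obtained rates for resolvent-like families whose parameters have summable increments. Borwein, Li and Tam [3] proved power rates for quasi-cyclic iterations under Hölder regularity, with exponents and constants that depend on the operators.

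In this paper we ask what rate survives when (R2) is deleted and no assumption on the operators replaces it. Let $W_n(d)$ be the largest residual of $x_n$ over normalized problems in $\mathbb R^d$ and sequences $(r_n)$ in $[a,b]$, where $0<a<b$. Let $W_n^{\rm aff}(d)$ be the same quantity for affine problems. Precise definitions are in Section 3. For $\alpha_n=O(1/n)$ and $\beta_n$ bounded away from $0$ and $1$, we prove the following for large $n$.

1. $W_n(d)\le Cn^{-2^{-300d}}$ for every $d$ (Theorem 3.2).
2. $cn^{-2^{1-d}}\le W_n^{\rm aff}(d)\le Cn^{-2^{1-d}}$ for every $d\ge2$ (Theorem 3.4).
3. For $d\ge17$, $W_n(d)\ge c_d\,n^{-\vartheta_d}$ with $\vartheta_d=O(d^{3/2}2^{-3d/2})$ (Theorem 3.5 and Corollary 3.6).

The constants $c$ and $C$ do not depend on $d$. The examples depend on $n$, as is usual for worst-case bounds. We know of no earlier power rate in this setting that is uniform over the operators.

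The first result rests on a geometric lemma about sequences that keep approaching all their earlier points. The second says that each dimension of an affine problem halves the exponent exactly once. The third shows that nonlinear problems escape this limit: with about $\log_2d$ auxiliary coordinates, reused at different scales, they obtain almost three halvings from every two dimensions.

Some ingredients come from earlier work. Carrying a vector through successive orthogonal directions with little loss is the idea behind the divergent products of projections of Kopecká and Paszkiewicz [9]. Lemma 2.3 is an estimate of the kind used for products of resolvents since Passty [12]. The hypothesis of Lemma 2.2 resembles self-contractedness [7], which concerns distances to later points, and its proof ends with a standard rank inequality (see [1]). Compactness was used to obtain rates of metastability for Fejér monotone sequences in [8].

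## 2. Preliminary results

As in [5], every bifunction is required to satisfy:

(E1) $G(x,x)=0$;

(E2) $G(x,y)+G(y,x)\le0$;

(E3) $\limsup_{t\to0}G(tz+(1-t)x,y)\le G(x,y)$;

(E4) $G(x,\cdot)$ is convex and lower semicontinuous.

We put
$$\partial G(z)=\{g\in H: G(z,z')\ge\langle g,z'-z\rangle\ \ \forall z'\in H\}.$$
This operator is monotone by (E2), its set of zeros is $EP(G)$, and $\partial G_1(z)+\partial G_2(z)\subseteq\partial(G_1+G_2)(z)$. The resolvent $u=S_rx$ of $G$ is defined by $(x-u)/r\in\partial G(u)$. Thus $u_n=S_{r_n}x_n$ in (1.1).

**Lemma 2.1.** ([2, 6] and [5, Lemma 2.6]) *For $r>0$, the mapping $S_r$ is everywhere defined, single-valued and firmly nonexpansive, and $Fix(S_r)=EP(G)$. For $r,s>0$,*
$$\|S_rx-S_sy\|\le\|x-y\|+\frac{|r-s|}{r}\|x-S_rx\|.\tag{2.1}$$

The dimension enters our general upper bound only through the next lemma. No separation between the points is assumed.

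**Lemma 2.2.** *Let $z_1,\dots,z_m$ be distinct points of $\mathbb R^d$ such that*
$$\|z_i-z_{j+1}\|\le\|z_i-z_j\|\qquad(1\le i<j<m).$$
*Then $m\le297d+1$.*

*Proof.* We may assume $m\ge2$ and $z_m=0$. Put $R_j=\|z_j\|$, $D_j=\|z_{j+1}-z_j\|$ and $w_j=(z_{j+1}-z_j)/D_j$. For $i<j$, the hypothesis gives $R_i\le\|z_i-z_j\|\le D_i$. Hence
$$R_i\le D_i,\qquad R_j\le2D_i,\qquad 2\langle z_i,z_j\rangle\le R_j^2\qquad(i<j).\tag{2.2}$$

Fix $i\le m-3$. Divide $\{i+2,\dots,m-1\}$ into consecutive blocks with first elements $j_1=i+2<j_2<\cdots$, where $j_{k+1}$ is the first $j>j_k$ with $R_j\le R_{j_k}/2$. By (2.2), the unit vectors $v_k=z_{j_k}/R_{j_k}$ satisfy
$$\langle v_k,v_l\rangle\le2^{-|k-l|-1}\qquad(k\ne l).$$
Therefore $\|\sum t_kv_k\|^2\le2\sum t_k^2$ when all $t_k\ge0$. Separating positive and negative coefficients gives $\|\sum t_kv_k\|^2\le4\sum t_k^2$ for all real $t_k$. By duality,
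$$\sum_k\langle x,v_k\rangle^2\le4\|x\|^2\qquad(x\in\mathbb R^d).\tag{2.3}$$

For $x\in\{z_i,z_{i+1}\}$ and $i+2\le j<m$, put
$$a_j(x)=\|x-z_j\|^2-\|x-z_{j+1}\|^2\ge0.$$
Telescoping gives $\sum_{j\ge j_k}a_j(x)=R_{j_k}^2-2R_{j_k}\langle x,v_k\rangle$. In the $k$-th block we have $2D_j\ge2R_j\ge R_{j_k}$, so
$$\sum_{j\text{ in block }k}\frac{a_j(x)}{2D_j}\le R_{j_k}-2\langle x,v_k\rangle .$$
The terms on the left are nonnegative, and $\sum_kR_{j_k}^2\le\frac43R_{i+2}^2\le\frac{16}3D_i^2$. Thus (2.3) yields
$$\Big(\sum_{j\ge i+2}\frac{a_j(x)^2}{4D_j^2}\Big)^{1/2}\le\frac4{\sqrt3}D_i+4\|x\|.$$
Now $a_j(z_{i+1})-a_j(z_i)=2D_iD_j\langle w_i,w_j\rangle$, and $(s-t)^2\le s^2+t^2$ for $s,t\ge0$. Using (2.2) once more,
$$\sum_{j\ge i+2}\langle w_i,w_j\rangle^2\le\Big(\frac4{\sqrt3}+4\Big)^2+\Big(\frac4{\sqrt3}+8\Big)^2<147 .$$

The Gram matrix $\mathcal G$ of $w_1,\dots,w_{m-1}$ therefore satisfies $\operatorname{tr}\mathcal G^2\le(3+2\cdot147)(m-1)$. Its rank is at most $d$, so the Cauchy–Schwarz inequality for its eigenvalues gives
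$$(m-1)^2=(\operatorname{tr}\mathcal G)^2\le d\operatorname{tr}\mathcal G^2\le297d(m-1).\qquad\square$$

The remaining two lemmas serve the lower bounds.

**Lemma 2.3.** *Let $T$ be the resolvent, with parameter $1$, of a bifunction $F$. If $g\in\partial F(z)$ and $g'\in\partial G(z)$, then for all $x\in H$ and $r>0$,*
$$\|TS_rx-(z-g-rg')\|^2\le\|x-z\|^2+\|rg'\|^2+\|g+rg'\|^2 .$$

*Proof.* Put $u=S_rx$, $e=x-z$, $\xi=x-u-rg'$ and $\zeta=u-Tu-g$. The vector on the left is $e-\xi-\zeta$. Monotonicity gives $\langle\xi,u-z\rangle\ge0$ and $\langle\zeta,Tu-z\rangle\ge0$, that is,
$$\langle\xi,e\rangle\ge\langle\xi,\xi+rg'\rangle,\qquad\langle\zeta,e-\xi\rangle\ge\langle\zeta,\zeta+g+rg'\rangle .$$
The first inequality implies $\|e-\xi\|^2\le\|e\|^2-\|\xi+rg'\|^2+\|rg'\|^2$. In the same way, the second implies $\|e-\xi-\zeta\|^2\le\|e-\xi\|^2+\|g+rg'\|^2$. $\square$

Next we construct a pair of bifunctions which we call a *lever*. Let $\nu\in\mathbb R^D$, $\delta>0$ and $0<\varepsilon'<\varepsilon$. Write $t_+=\max\{t,0\}$ and $\varphi(x)=\langle x,\nu\rangle_+$. For $z=(x,\xi)$ and $z'=(x',\xi')$ in $\mathbb R^D\times\mathbb R$, put
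$$\Psi(x,\xi)=\max_{0\le t\le\varepsilon}\{t\varphi(x)-2(t-\xi)_+\},$$
$$\Pi(z,z')=\Psi(x',\xi)-\Psi(x,\xi'),\qquad\Phi(z,z')=\delta(\xi'-\varepsilon')_+-\delta(\xi-\varepsilon')_+ .$$
The bifunction $\Pi$ pushes $\xi$ upwards and $\Phi$ resists. When $\Pi$ prevails, the small displacement of $\xi$ produces a steady force on $x$.

**Lemma 2.4.** *The bifunctions $\Pi$ and $\Phi$ are continuous and satisfy (E1)–(E4). The sets $\partial\Pi(z)$ and $\partial\Phi(z)$ are nonempty, and their elements have norm at most $\varepsilon\|\nu\|+2$ and $\delta$ respectively. Let $0<\mu<1$ and $\varphi(x)\le2$.*

(i) *If $\varphi(x)=0$ and $0\le\xi\le\varepsilon'$, then $0\in\partial\Pi(z)\cap\partial\Phi(z)$.*

(ii) *If $\mu\varphi(x)\le\delta$ and $\xi=\varepsilon'$, then $\mu\,\partial\Pi(z)+\partial\Phi(z)$ contains a vector of norm at most $\varepsilon'\|\nu\|$.*

(iii) *If $\varphi(x)\ge\delta$ and $\xi=\varepsilon$, then $(\varepsilon\nu,0)\in\partial\Pi(z)+\partial\Phi(z)$.*

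*Proof.* The function $\Psi$ is convex and $\varepsilon\|\nu\|$-Lipschitz in $x$. It is $2$-Lipschitz in $\xi$, and concave in $\xi$ because the expression in braces is jointly concave in $(t,\xi)$. Both bifunctions are antisymmetric. This proves the first two assertions.

If $\varphi(x)\le2$, then $\Psi(x,\xi)=\varphi(x)\min\{\xi,\varepsilon\}$ for $\xi\ge0$, and $\Psi(x,\xi)=2\xi$ for $\xi<0$. Also, $\Psi(x',\xi)\ge\varphi(x')\min\{\xi,\varepsilon\}$ for all $x'$ and all $\xi\ge0$. Let $v$ be a subgradient of $\varphi$ at $x$. It follows that
$$(\xi v,-\varphi(x))\in\partial\Pi(z)\quad\text{if }0\le\xi<\varepsilon,$$
$$(\varepsilon v,-t)\in\partial\Pi(z)\quad\text{if }\xi=\varepsilon\text{ and }0\le t\le\varphi(x).$$
For (i), take $v=0$. For (ii), use $(0,\mu\varphi(x))\in\partial\Phi(z)=\{0\}\times[0,\delta]$. For (iii), take $v=\nu$ and $t=\delta$, and use $(0,\delta)\in\partial\Phi(z)$. $\square$

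## 3. Main results

Fix $0<a<b$, $0<\lambda\le\frac12$, and sequences $(\alpha_n)$, $(\beta_n)$ in $]0,1[$. We always assume:

(R) $a\le r_n\le b$ for all $n$;

(B) $\lambda\le\beta_n\le1-\lambda$ for all $n$.

Where stated, we also assume:

(A) $\alpha_n\le\Lambda/(n+1)$ for all $n$, with a fixed $\Lambda>0$.

The letters $c,C$ denote positive constants that depend only on $a,b,\lambda$, and on $\Lambda$ when (A) is assumed.

We call a problem $(G,T,f,A,\gamma,x_0)$ *normalized* if $\|A\|\le1$ and there is $p\in Fix(T)\cap EP(G)$ with
$$\|x_0-p\|\le1,\qquad\|\gamma f(p)-Ap\|\le\bar\gamma-\gamma\alpha .$$
Every problem of [5] takes this form after rescaling $A$, $\gamma$ and $\alpha_n$, discarding finitely many steps, and dilating the space. We call a problem *affine* if $T$ and all the $S_r$ are affine; $f$ may be nonlinear.

The *residual* of a point $x$ is
$$\omega(x)=\big(\|x-Tx\|^2+\|x-S_ax\|^2\big)^{1/2}.$$
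Let $W_n(d)$ be the supremum of $\omega(x_n)$ over all normalized problems in $\mathbb R^d$ and all sequences satisfying (R). Let $W_n^{\rm aff}(d)$ be the supremum restricted to affine problems. For $n\ge1$, put
$$\tau_n=\frac1n+\max_{\lfloor n/2\rfloor\le k<n}\alpha_k .$$
Under (A), $\tau_n\le C/n$. Finally, write
$$h_n=1-\beta_n,\qquad P_r=I-S_r,\qquad Q_r=I-TS_r,\qquad V_n=I-h_nQ_{r_n},$$
so that $y_n=V_nx_n$.

**Lemma 3.1.** *For $r\in[a,b]$ and $x,y\in H$,*
$$c\,\omega(x)\le\|P_rx\|+\|Q_rx\|\le C\omega(x),\tag{3.1}$$
$$\|V_nx-V_ny\|^2\le\|x-y\|^2-\lambda^2\big(\|P_{r_n}x-P_{r_n}y\|^2+\|Q_{r_n}x-Q_{r_n}y\|^2\big).\tag{3.2}$$
*For a normalized problem, all $x_n$ lie in the closed unit ball $B$ centered at $p$, $\omega\le3$ on $B$, and $\|x_{n+1}-V_nx_n\|\le2\alpha_n$. There is $K=K(a,b,\lambda)\ge2$ such that, for all $y\in B$,*
$$\omega(x_{n+1})\le K(\omega(x_n)+\alpha_n),\tag{3.3}$$
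$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2-K^{-1}\omega(x_n)^2+K(\omega(y)+\alpha_n).\tag{3.4}$$

In particular, $\omega(x_n)$ is comparable to $\|x_n-u_n\|+\|x_n-Tu_n\|$, the residuals considered in [5].

*Proof.* By (2.1), $\|P_sx\|\le(b/a)\|P_rx\|$ for $r,s\in[a,b]$. Moreover, $\|Q_rx\|$ and $\|x-Tx\|$ differ by at most $\|P_rx\|$. This gives (3.1). Inequality (3.2) follows from the identity
$$\|V_nx-V_ny\|^2=\beta_n\|x-y\|^2+h_n\|TS_{r_n}x-TS_{r_n}y\|^2-\beta_nh_n\|Q_{r_n}x-Q_{r_n}y\|^2$$
and the firm nonexpansiveness of $S_{r_n}$.

Since $\|I-\alpha_nA\|\le1-\alpha_n\bar\gamma$, we have
$$\|x_{n+1}-p\|\le(1-\alpha_n(\bar\gamma-\gamma\alpha))\|x_n-p\|+\alpha_n\|\gamma f(p)-Ap\|.$$
Hence $x_n\in B$ for all $n$. Consequently $\|\gamma f(x_n)-Ay_n\|\le\bar\gamma+1\le2$, which bounds $x_{n+1}-V_nx_n$. The function $\omega$ is $3$-Lipschitz and vanishes at $p$. This gives $\omega\le3$ on $B$ and, with (3.1), inequality (3.3).

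For $y\in B$, the points $x_{n+1},V_nx_n,V_ny$ also lie in $B$. So
$$\|x_{n+1}-y\|^2\le\|V_nx_n-V_ny\|^2+4(2\alpha_n+\|V_ny-y\|).$$
For $L\in\{P_{r_n},Q_{r_n}\}$ we have $\|Lx_n-Ly\|^2\ge\|Lx_n\|^2-4\|Ly\|$. Now (3.1) and (3.2) give (3.4). $\square$

**Theorem 3.2.** *Under (R) and (B), for all $d,n\ge1$,*
$$W_n(d)\le C\,\tau_n^{\,2^{-300d}}.$$

*Proof.* Write $\tau=\tau_n$ and $\mathcal I=\{\lfloor n/2\rfloor,\dots,n-1\}$. Summing (3.4) over $\mathcal I$ with $y=p$ gives
$$\min_{k\in\mathcal I}\omega(x_k)\le K\sqrt\tau .\tag{3.5}$$
Put $\varepsilon=1/(8K^4)$, $m=300d-1$, $t_0=\omega(x_n)$ and $t_{j+1}=\varepsilon t_j^2$. We claim that $t_m<2K\sqrt\tau$.

Suppose not. Since $t_0\le3$, we have $t_{j+1}<t_j/(2K)$ and $\tau<1$. In particular, $t_j\ge2K\tau$ for $j\le m$. For $1\le j\le m$, let $k_j$ be the last $k\in\mathcal I$ with $\omega(x_k)\le t_j$; it exists by (3.5). Then $\omega(x_l)>t_j$ for $k_j<l\le n$. By (3.3), also $t_j<K\omega(x_{k_j})+t_j/2$. Thus
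$$\omega(x_l)>\frac{t_j}{2K}>t_{j+1}\qquad(k_j\le l\le n).$$
It follows that $k_m<\dots<k_1$ and that the points $x_{k_j}$ are distinct.

If $j<i\le m$ and $k_j\le l<n$, then
$$K(\omega(x_{k_i})+\alpha_l)\le2Kt_{j+1}=\frac{t_j^2}{4K^3}\le K^{-1}\omega(x_l)^2 .$$
By (3.4), $\|x_{l+1}-x_{k_i}\|\le\|x_l-x_{k_i}\|$. So the points $x_{k_m},\dots,x_{k_1}$, in this order, satisfy the hypothesis of Lemma 2.2. This is impossible, because $m>297d+1$.

The claim gives $(\varepsilon t_0)^{2^m}=\varepsilon t_m\le\sqrt\tau$. Hence $\omega(x_n)\le8K^4\tau^{2^{-300d}}$. $\square$

Both lower bounds use the following setting. Let $F,G$ be bifunctions with $0\in EP(F)\cap EP(G)$, and let $T$ be the resolvent of $F$ with parameter $1$. Take $A=I$, $\gamma=1$ and $f\equiv x_0$, where $\|x_0\|\le1$. This problem is normalized, with $p=0$.

Divide $\{0,\dots,n-1\}$ into consecutive *stages* $\mathcal I_0,\dots,\mathcal I_m$ of positive lengths $N_0,\dots,N_m$. Put $\varrho_j=a$ for even $j$ and $\varrho_j=b$ for odd $j$, and take $r_k=\varrho_j$ on $\mathcal I_j$. Let
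$$s_j=\Big(\sum_{k\in\mathcal I_j}h_k\Big)^{-1},\qquad\text{so that}\qquad\frac1{N_j}\le s_j\le\frac1{\lambda N_j}.$$

**Lemma 3.3.** *In this setting, assume (A). Let $\Gamma_0\equiv x_0,\Gamma_1,\dots,\Gamma_m$ be $C^2$ curves from $[0,1]$ to the unit ball, with $\|\Gamma_j''\|\le10$. Suppose that for every $j$ and $t$ there are $g\in\partial F(\Gamma_j(t))$ and $g'\in\partial G(\Gamma_j(t))$ with*
$$\|g\|+\|g'\|\le U_j,\qquad\|g+\varrho_jg'+s_j\Gamma_j'(t)\|\le Z_j .$$
*Then*
$$
\begin{aligned}
\|x_n-\Gamma_m(1)\|\le C\Big[&\Big(\sum_{j=0}^mN_jU_j^2\Big)^{1/2}+\sum_{j=0}^mN_jZ_j\\
&+\sum_{j=1}^m\Big(\frac1{N_j}+\|\Gamma_j(0)-\Gamma_{j-1}(1)\|\Big)+\frac{n-N_0}{N_0}\Big].
\end{aligned}\tag{3.6}
$$

*Proof.* For $k\in\mathcal I_j$, put $z_k=\Gamma_j\big(s_j\sum_{i\in\mathcal I_j,\,i<k}h_i\big)$, and let $g_k,g_k'$ be the corresponding vectors. Put $z_n=\Gamma_m(1)$ and $E_k=\|x_k-z_k\|$. By Lemma 2.3 and the convexity of the squared norm,
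$$\|y_k-z_k+h_k(g_k+r_kg_k')\|^2\le E_k^2+CU_j^2 .$$
Since $x_{k+1}=\alpha_kx_0+(1-\alpha_k)y_k$, we get $E_{k+1}\le(E_k^2+CU_j^2)^{1/2}+\Delta_k$, where
$$\Delta_k=\|z_{k+1}-z_k+h_k(g_k+r_kg_k')\|+\alpha_k\|x_0-z_{k+1}\|.$$
As $E_0=0$, induction gives $E_n\le(C\sum N_jU_j^2)^{1/2}+\sum\Delta_k$.

By Taylor's formula, the first term of $\Delta_k$ is at most $Z_j+5s_j^2$, and at most $Z_0$ in stage $0$. The second term is at most $2\Lambda/N_0$, and vanishes in stage $0$. At the last step of a stage $j<m$, the jump $\|\Gamma_{j+1}(0)-\Gamma_j(1)\|$ must be added to each of these bounds. Summation proves (3.6). $\square$

We shall take $F=\sum F_j$ and $G=\sum G_j$, where the pair $(F_j,G_j)$ drives stage $j$. The simplest pair is the following. Given orthonormal vectors $e,e'$, put $Jz=\langle z,e\rangle e'-\langle z,e'\rangle e$. The *rotation pair* of index $j$, plane $(e,e')$ and speed $\sigma>0$ is
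$$G_j(z,z')=-\frac{\sigma\langle Jz,z'-z\rangle}{\varrho_j-\varrho_{j-1}},\qquad F_j=-\varrho_{j-1}G_j .$$
Both bifunctions satisfy (E1)–(E4), since $J$ is skew. The unique vectors $g\in\partial F_j(z)$ and $g'\in\partial G_j(z)$ satisfy
$$g+\varrho_{j-1}g'=0,\qquad g+\varrho_jg'=-\sigma Jz,\qquad\|g\|+\|g'\|\le C\sigma\|Jz\|.\tag{3.7}$$

A rotation pair also produces the final residual. Suppose that $\sigma\le1$ and that $(G-G_j)(u,u+te')=0$ for all $u$ and $t$. Then
$$\omega(x)\ge c\,\sigma|\langle x,e\rangle|\qquad\text{for all }x.\tag{3.8}$$
Indeed, testing the definition of $u=S_ax$ at the points $u\pm e'$ gives
$$\|x-u\|\ge|\langle x-u,e'\rangle|=\frac{a\sigma}{b-a}|\langle u,e\rangle|\ge\frac{a\sigma}{b-a}\big(|\langle x,e\rangle|-\|x-u\|\big).$$

**Theorem 3.4.** *Under (R) and (B), $W_n^{\rm aff}(d)\le C\tau_n^{\,2^{1-d}}$ for all $d\ge2$ and $n\ge1$. If (A) also holds, there is $n_*=n_*(a,b,\lambda,\Lambda)$ such that*
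$$c\,n^{-2^{1-d}}\le W_n^{\rm aff}(d)\le C\,n^{-2^{1-d}}\qquad(d\ge2,\ n\ge n_*).$$

*Proof. Upper bound.* Write $\tau=\tau_n$. If $d\tau>\frac12$, then $\tau^{2^{1-d}}\ge\frac12$ and the bound follows from $\omega\le3$. So let $d\tau\le\frac12$. Put $N=\lfloor n/(2d)\rfloor$ and $n_j=n-(d-j)N$. Then $1/N\le4d\tau$ and $n_0\ge n/2$.

Translate so that $p=0$. The mappings $T$ and $S_r$ are then linear, and in a suitable orthonormal basis
$$\omega(x)^2=\sum_{i=1}^d\sigma_i^2\langle x,e_i\rangle^2,\qquad0\le\sigma_1\le\dots\le\sigma_d\le3 .$$
Let $\pi_j$ be the orthogonal projection onto the span of $e_j,\dots,e_d$. For $0\le j<d$, put
$$M_j=d\tau+\max_{n_j\le k\le n}\omega(x_k-\pi_{j+1}x_k).$$
Thus $M_0=d\tau$ and $M_j\le4$. For $1\le j\le d$ and $n_{j-1}\le k<n$, write
$$\pi_jx_{k+1}=\pi_jV_k\pi_jx_k+\pi_j(V_k-I)(x_k-\pi_jx_k)+\pi_j(x_{k+1}-V_kx_k).$$
By Lemma 3.1, the last two terms have norm at most $CM_{j-1}$. Suppose that $\|\pi_jV_k\pi_j\|\le1-\delta$ for all $k$, with $0\le\delta\le1$. Iterating over at least $N$ steps, we obtain
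$$\delta\|\pi_jx_k\|\le\delta(1-\delta)^N+CM_{j-1}\le CM_{j-1}\qquad(n_j\le k\le n).\tag{3.9}$$
By (3.1) and (3.2), we may take $\delta=c\sigma_j^2$. Since $\|x_k\|\le1$, it follows that
$$\sigma_j^2\|\pi_jx_k\|^2\le CM_{j-1}\qquad(n_j\le k\le n).\tag{3.10}$$
Now $\omega(x-\pi_{j+1}x)^2\le\omega(x-\pi_jx)^2+\sigma_j^2\|\pi_jx\|^2$. So $M_j^2\le CM_{j-1}$, and induction gives
$$M_j\le C(d\tau)^{2^{-j}}\qquad(0\le j<d),$$
with $C$ independent of $j$.

It remains to show that the last coordinate costs no further square root. Write $e=e_d$ and let $L\in\{P_r,Q_r\}$. For a unit vector $y\perp e$, we have $\|Ly\|\le C\sigma_{d-1}$ and $\langle L(e\pm y),e\pm y\rangle\ge0$. Hence $|\langle Le,y\rangle|\le\langle Le,e\rangle+C\sigma_{d-1}$, and so
$$\|Le\|\le2\langle Le,e\rangle+C\sigma_{d-1}.$$
Firm nonexpansiveness gives $\langle TS_re,e\rangle\le\|S_re\|\le(1-\langle P_re,e\rangle)^{1/2}$. Therefore $\langle P_re,e\rangle\le2\langle Q_re,e\rangle$. By (3.1), there is $C_1=C_1(a,b)$ with
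$$\sigma_d\le C_1\big(\langle Q_re,e\rangle+\sigma_{d-1}\big)\qquad(a\le r\le b).$$

If $\sigma_d\le2C_1\sigma_{d-1}$, then (3.10) with $j=d-1$ gives $\sigma_d\|\pi_dx_n\|\le CM_{d-2}^{1/2}$. Otherwise $\sigma_d/(2C_1)\le\langle Q_re,e\rangle\le2$, and (B) gives $|\langle V_ke,e\rangle|\le1-c\sigma_d$. Then (3.9), with $j=d$ and $\delta=c\sigma_d$, gives $\sigma_d\|\pi_dx_n\|\le CM_{d-1}$. In both cases,
$$\omega(x_n)\le M_{d-1}+\sigma_d\|\pi_dx_n\|\le C(d\tau)^{2^{1-d}}\le2C\tau^{2^{1-d}}.$$

*Lower bound.* Let $m=\min\{d-2,\lfloor\log_2\log_2n\rfloor\}$, and let $K_1\ge1$ be a constant to be chosen. Put
$$N_j=\big\lceil K_12^{m+1-j}n^{2^{-j}}\big\rceil\quad(1\le j\le m+1),\qquad N_0=n-\sum_{j=1}^mN_j .$$
Then $n-N_0\le4K_1\sqrt n\log_2n$. Take orthonormal vectors $e_1,\dots,e_{m+2}$ and the curves
$$\Gamma_0\equiv e_1,\qquad\Gamma_j(t)=\cos(\pi t/2)\,e_j+\sin(\pi t/2)\,e_{j+1}\quad(1\le j\le m).$$
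For $1\le j\le m+1$, use the rotation pair of index $j$ and plane $(e_j,e_{j+1})$. Its speed is $\pi s_j/2$ for $j\le m$, and $1/N_{m+1}$ for $j=m+1$. The resulting problem is affine.

Only the pairs $j-1$, $j$ and $j+1$ act on $\Gamma_j$. By (3.7), Lemma 3.3 applies with $Z_j=0$ and $U_j=C/N_{j+1}$. We have
$$N_0U_0^2\le C/K_1^2,\qquad N_jU_j^2\le C2^{j-m}/K_1\quad(1\le j\le m),\qquad\sum_{j=1}^m1/N_j\le1/K_1 .$$
Choose $K_1$ and then $n_*$ large, independently of $d$. Then (3.6) gives $\|x_n-e_{m+1}\|\le\frac12$. Applying (3.8) to the pair $m+1$, we get
$$\omega(x_n)\ge c/N_{m+1}\ge c\,n^{-2^{-m-1}}.$$
If $m=d-2$, this is the assertion. Otherwise $n^{-2^{-m-1}}\ge\frac12$, which is stronger. $\square$

The affine example spends one dimension on each stage. Levers act on half-spaces, and this lets us fit three stages into each plane.

**Theorem 3.5.** *Assume (R), (B) and (A). Let $M\ge1$ and $q\ge5$ be integers, and put*
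$$d=2M+2+q,\qquad\kappa=\tfrac12+2^{1-q}.$$
*There is $c_d>0$, independent of $n$, such that for all sufficiently large $n$,*
$$W_n(d)\ge c_d\,n^{-\kappa^{3M+1}}.$$
*The examples have $G$ continuous, $T$ firmly nonexpansive, $A=I$, $f$ constant and $r_k\in\{a,b\}$.*

*Proof.* In this proof, the constants in $O(\cdot)$ may also depend on $M$ and $q$. Put $m=3M$, $\mu=a/b$ and $\chi=(1-\mu)/4$. We work in $\mathbb R^{2M+2}\times\mathbb R^q$. The first factor has an orthonormal basis $e_1,e_1',\dots,e_{M+1},e_{M+1}'$. The coordinates $\xi_j$ of the second factor are indexed modulo $q$.

*Step 1: the path in the first factor.* Put $R_i=\frac12\chi^{3(i-1)}$ and $X_0\equiv R_1e_1$. We define curves $X_1,\dots,X_m$ on $[0,1]$, each starting where the preceding one ends. Let $1\le i\le M$.

On $X_{3i-2}$, the coordinates in the plane $(e_i,e_i')$ are $R_i(\cos\pi t,\sin\pi t)$, and the other coordinates are constant. For $j=3i-1$ and $j=3i$, the curve is the segment
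$$X_j(t)=X_j(0)-t\chi L_j\nu_j,$$
where
$$\nu_{3i-1}=-e_i+\chi e_i',\quad L_{3i-1}=R_i,\qquad\nu_{3i}=-e_i'-e_{i+1},\quad L_{3i}=\chi^2R_i .$$
The first segment lowers the $e_i'$-coordinate from $0$ to $-\chi^2R_i$. The second raises the $e_{i+1}$-coordinate from $0$ to $R_{i+1}$. Thus the definition is consistent.

For a segment $X_j$, put $\varphi_j(x)=\langle x,\nu_j\rangle_+$ and $\delta_j=(1-2\chi)L_j$. Then
$$\varphi_j=0\ \text{ on }X_0,\dots,X_{j-2},\qquad\mu\varphi_j\le\delta_j\ \text{ on }X_{j-1},\qquad\varphi_j\ge\delta_j\ \text{ on }X_j.\tag{3.11}$$
For the first assertion with $j=3i-1$, the curves in question have $\langle x,e_i\rangle\ge0$ and $\langle x,e_i'\rangle=0$. With $j=3i$, they have $\langle x,e_i'\rangle\ge0$ and $\langle x,e_{i+1}\rangle=0$. The second assertion follows from $\varphi_j\le(1+\chi)L_j$ on $X_{j-1}$ and $(1-4\chi)(1+\chi)\le1-2\chi$. The third follows from $\langle X_j(0),\nu_j\rangle=L_j$ and $\|\nu_j\|^2\le2$.

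The third assertion also shows that the norm decreases along each segment. So the whole path lies in the ball of radius $\frac12$, where every $\varphi_j$ is less than $2$.

*Step 2: the scales.* Put $\eta=2^{-q}$, so that $\kappa=\frac12+2\eta$. Since $q\ge5$,
$$\kappa^2<\tfrac12,\qquad\kappa^q=\eta(1+4\eta)^q\le\eta\exp(5/8)<2\eta .\tag{3.12}$$
Take $N_j=\lceil n^{\kappa^j}\rceil$ for $1\le j\le m$, and $N_0=n-\sum_{j=1}^mN_j$. For every integer $j$, put
$$\varepsilon_j=n^{-\eta\kappa^{j-1}},\qquad w_j=n^{-(\frac12+\eta)\kappa^{j-1}}.$$
Both quantities increase with $j$ and tend to zero as $n\to\infty$. Moreover, $\varepsilon_jw_j=n^{-\kappa^j}$.

Let $\Gamma_j(t)=(X_j(t),\zeta^j)$, where $\zeta^j\in\mathbb R^q$ has coordinates
$$\xi_j=\varepsilon_j,\qquad\xi_{j+1}=\varepsilon_{j+1-q},$$
and all others zero. Then
$$0\le\xi_j\le\varepsilon_{j-q}\ \text{ on }\Gamma_0,\dots,\Gamma_{j-2},\qquad\xi_j=\varepsilon_{j-q}\ \text{ on }\Gamma_{j-1},\qquad\xi_j=\varepsilon_j\ \text{ on }\Gamma_j.\tag{3.13}$$
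For large $n$ these curves lie in the unit ball, and the jumps between them tend to zero. We take $x_0=\Gamma_0(0)$.

*Step 3: the bifunctions.* For $j=3i-2\le m$, let $(F_j,G_j)$ be the rotation pair of index $j$, plane $(e_i,e_i')$ and speed $\pi s_j$. For $j=m+1$, use the rotation pair of plane $(e_{M+1},e_{M+1}')$ and speed $n^{-\kappa^{m+1}}$.

If $X_j$ is a segment, let $\Pi_j,\Phi_j$ be the lever in the variables $(x,\xi_j)$ with
$$\nu=\nu_j,\qquad\delta=\delta_j,\qquad\varepsilon=\varepsilon_j,\qquad\varepsilon'=\varepsilon_{j-q}.$$
Put $\ell_j=s_j\chi L_j/\varepsilon_j=O(w_j)$ and
$$(F_j,G_j)=\begin{cases}(\ell_j\Phi_j,\ \ell_j\Pi_j/b)&\text{if $j$ is odd},\\ (\ell_j\Pi_j,\ \ell_j\Phi_j/a)&\text{if $j$ is even}.\end{cases}$$
In both cases $F_j+\varrho_jG_j=\ell_j(\Pi_j+\Phi_j)$, while $F_j+\varrho_{j-1}G_j$ equals $\mu\Pi_j+\Phi_j$ multiplied by $\ell_j$ or $\ell_j/\mu$.

Let $F=\sum_{j=1}^{m+1}F_j$ and $G=\sum_{j=1}^{m+1}G_j$. By Lemma 2.4(i) and (3.7), $0\in EP(F)\cap EP(G)$.

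*Step 4: the iterates follow the path.* Fix $z=\Gamma_j(t)$. All elements of $\partial F_i(z)$ and $\partial G_i(z)$ have norm $O(w_i)$. For the levers, (3.11) and (3.13) are the hypotheses of the three parts of Lemma 2.4. For the rotations we use (3.7), noting that the plane of a rotation pair of index $i$ is orthogonal to $\Gamma_0,\dots,\Gamma_{i-2}$. We can therefore choose $g_i\in\partial F_i(z)$ and $g_i'\in\partial G_i(z)$, for $1\le i\le m+1$, so that
$$
\begin{aligned}
&g_i=g_i'=0&&\text{if }i\ge j+2,\\
&\|g_i+\varrho_jg_i'\|=O(w_{j+1}\varepsilon_{j+1-q})&&\text{if }i=j+1,\\
&g_i+\varrho_jg_i'=-s_j\Gamma_j'(t)&&\text{if }i=j.
\end{aligned}
$$
For $i<j$ the choice is arbitrary. Summing over $i$, we see that Lemma 3.3 applies with
$$U_j=O(w_{j+1}),\qquad Z_j=O(w_{j-1}+w_{j+1}\varepsilon_{j+1-q}).$$
For $0\le j\le m$ we have $N_j=O(n^{\kappa^j})$, and hence
$$
\begin{aligned}
N_jw_{j+1}^2&=O\big(n^{-2\eta\kappa^j}\big),\\
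N_jw_{j-1}&=O\big(n^{\kappa^{j-2}(\kappa^2-\frac12-\eta)}\big),\\
N_jw_{j+1}\varepsilon_{j+1-q}&=O\big(n^{\kappa^j(\frac12-\eta-\eta\kappa^{-q})}\big).
\end{aligned}
$$
All three exponents are negative by (3.12). The last estimate is what allows an auxiliary coordinate to be reused after $q$ stages. Also, $N_j\to\infty$ and $n-N_0=O(n^\kappa)$. Thus (3.6) gives $\|x_n-\Gamma_m(1)\|\to0$.

In particular, the $e_{M+1}$-coordinate of $x_n$ is at least $R_{M+1}/2$ for large $n$. Only the pair $m+1$ involves the direction $e_{M+1}'$. So (3.8) gives
$$\omega(x_n)\ge cR_{M+1}\,n^{-\kappa^{m+1}}.\qquad\square$$

**Corollary 3.6.** *Assume (R), (B) and (A). Let $\theta(d)$ be the supremum of the numbers $\theta$ with $W_n(d)=O(n^{-\theta})$, and define $\theta^{\rm aff}(d)$ likewise. Then $\theta^{\rm aff}(d)=2^{1-d}$ for $d\ge2$. With an absolute constant $C_0$,*
$$2^{-300d}\le\theta(d)\le C_0\,d^{3/2}\,2^{-3d/2}\qquad(d\ge17).$$

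*Proof.* By Theorems 3.2 and 3.4, only the last inequality remains. Choose $q$ with the parity of $d$ and with $d\le2^q<4d$. Then $q\ge5$ and $M=(d-2-q)/2\ge1$. Since $3M+1=\frac32(d-q)-2$, Theorem 3.5 gives
$$\theta(d)\le2^{-(3M+1)}(1+4/d)^{3d/2}\le32\exp(6)\,d^{3/2}\,2^{-3d/2}.\qquad\square$$

**Remark 3.7.** The dependence on the dimension is caused by the removal of (R2). For a normalized problem in any Hilbert space, put $q_k=\|x_k-Tu_k\|$. By (2.1) and Lemma 3.1,
$$q_{k+1}\le\|x_{k+1}-Tu_k\|+\|u_{k+1}-u_k\|\le q_k+4\alpha_k+|r_{k+1}-r_k|/a .$$
By (3.4) with $y=p$, any $N$ consecutive indices include one with $q_k^2\le C(1/N+\max\alpha_i)$, the maximum being taken over those indices. Firm nonexpansiveness gives
$$\|x_k-u_k\|^2\le\|x_k-p\|^2-\|Tu_k-p\|^2\le2q_k.$$
Let $n\to\infty$ and then $N\to\infty$. We conclude that (R), (B), (R2) and $\alpha_n\to0$ imply $\omega(x_n)\to0$ uniformly over all normalized problems and all spaces. In contrast, under (A), Theorem 3.4 gives $W_n^{\rm aff}(d)\ge c$ whenever $n\ge n_*$ and $d\ge\log_2\log_2n$.

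**Remark 3.8.** Corollary 3.6 shows that $\log_2(1/\theta(d))$ grows linearly in $d$. We have not determined the slope. It is exactly $1$ for affine problems, and for general problems our bounds place it asymptotically between $3/2$ and $300$. The constant $300$ has not been optimized.
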